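\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\DeclareMathOperator{\sn}{sn}

\begin{document}

\title{An optimal damped Newton method for a class of locally Lipschitz vector fields on high-dimensional Euclidean and hyperbolic spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the local convergence theorem of de Oliveira and Ferreira for the nonsmooth Riemannian Newton method can be improved. Its hypotheses bound the inverses of the Clarke generalized covariant derivatives by $\beta$, and the linearization error at the singularity by $\epsilon d^{1+\mu}$, where $d$ is the distance to the singularity. They do not bound the Lipschitz constant. Suppose that they hold up to a known bound $R_0$ on the initial distance, and that $\epsilon\beta R_0^{\mu}<1$. On a complete manifold with sectional curvature at least $-a^2$, an explicitly damped Newton method then has error at most $R_k$ after $k$ steps, where
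$\sinh(aR_{j+1})=\epsilon\beta R_j^{\mu}\sinh(aR_j)$.
On the hyperbolic space of curvature $-a^2$ and dimension at least $2k+1$, no deterministic method using $k$ evaluations of the field and its derivative has a smaller worst-case error. In the Euclidean case the optimal method is the Newton method itself, and randomization brings no gain as the dimension tends to infinity. Finally, if $\mu=0$ and $\epsilon\beta>1$, no deterministic method with a fixed number of evaluations improves on the starting point in the worst case, even in $\R^3$.
\end{abstract}

\section{Introduction}

The Newton method for nonsmooth equations goes back to Kummer \cite{Kummer} and to Qi and Sun \cite{QiSun}. De Oliveira and Ferreira \cite{OF} carried it over to locally Lipschitz vector fields on Riemannian manifolds, and an inexact version was applied to imaging in \cite{DL}. The local theorem \cite[Theorem~15]{OF} rests on two bounds in a ball of radius $\delta$ about a singularity $p_*$. The generalized derivatives have inverses of norm at most $\beta$, and the linearization at $p$ has error at most $\epsilon\, d(p,p_*)^{1+\mu}$ at $p_*$. With $\theta=\epsilon\beta$, the conclusion is
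\begin{equation}\label{eq:OF}
d(p_{k+1},p_*)\le K_{p_*}\,\theta\, d(p_k,p_*)^{1+\mu}
\end{equation}
for starting points close enough to $p_*$, provided that $K_{p_*}\theta\delta^\mu<1$. The number $K_{p_*}\geq1$, introduced in \cite{DPM}, measures the spreading of geodesics and is infinite on hyperbolic space. It is absent from the Kantorovich-type theorems in \cite{FS} and \cite[Theorem~21]{OF}, whose hypotheses involve all pairs of points. It is therefore natural to ask whether the dependence on curvature is real, whether a method with memory can beat \eqref{eq:OF}, and whether any method works when $\theta$ is large.

We answer these questions by computing the smallest worst-case error attainable with $k$ evaluations of the field and its derivative. Let the initial distance be at most $R_0<\delta$. For deterministic methods on the hyperbolic space of curvature $-a^2$ and dimension at least $2k+1$, this error is exactly $R_k$, where
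$$
\sinh(aR_{j+1})=\min\{1,\theta R_j^\mu\}\,\sinh(aR_j).
$$
If $\theta R_0^\mu<1$, a damped Newton method achieves this bound on every complete manifold with sectional curvature at least $-a^2$. Thus damping removes curvature from the convergence condition, but no deterministic method removes it from the rate. In Euclidean space of the same dimension, the error bound obtained by iterating \eqref{eq:OF} with $K_{p_*}=1$ is optimal, including its constant. This extends to randomized methods as the dimension tends to infinity. For $\mu=0$ and $\theta>1$, deterministic methods can guarantee no progress even in $\R^3$. As in \cite{OF}, the Lipschitz constant is unrestricted throughout. We also give a slightly smaller Euclidean lower bound for fields with condition number arbitrarily close to one.

Kummer's example \cite{Kummer} shows that the Newton method can fail for Lipschitz equations, but it does not concern other methods. For smooth strongly convex minimization in Euclidean space, a doubly logarithmic lower bound for second-order methods is proved in \cite{ASS}, and an exact bound for first-order methods in \cite{DT}. That negative curvature slows down geodesically convex optimization was shown in \cite{HM,CB22,CB23}. Bounds that are tight up to constants for Lipschitz objectives appear in \cite{Cr,Wu}, and higher-order oracles are studied in \cite{Han}. These results concern classes of convex functions and do not give the exact error under the hypotheses of \cite{OF}.

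Several of our tools are borrowed. Resisting oracles are due to Nemirovsky and Yudin \cite{NY}. Recursions on hyperbolic right triangles like the one above underlie the Polyak-type step and the hard instance of Criscitiello and Boumal \cite[Section~6]{CB23}. Local surgery on derivatives at the query points is used, for instance, in \cite{GS}, and randomly rotated chains come from \cite{WS,CDHS}. The new ingredients are a step length that is exact for the hypotheses of \cite{OF}, and constructions that realize the adversary's answers within these hypotheses with no loss in the constants.

Section~\ref{sec:not} fixes the notation and the problem class. Section~\ref{sec:int} constructs vector fields with prescribed values and derivatives. Section~\ref{sec:newton} presents the method and the lower bounds. Section~\ref{sec:ex} contains three examples, and Section~\ref{sec:con} lists some open questions.

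\section{Notation and Auxiliary Results}\label{sec:not}

In this section, we describe the problem and collect the geometric facts that we need.

Let $M$ be a complete $n$-dimensional Riemannian manifold with distance $d$, open balls $B_r(p)$ and injectivity radius $r_p$ at $p$. Parallel transport along the minimal geodesic from $p$ to $q$, when this is unique, is denoted by $P_{pq}$. For a locally Lipschitz vector field $X$, the \emph{Clarke generalized covariant derivative} $\partial X(p)$ is the convex hull of the limits of $P_{p_jp}\nabla X(p_j)P_{pp_j}$ along sequences $p_j\to p$ of points of differentiability. If $X$ is smooth near $p$, then $\partial X(p)=\{\nabla X(p)\}$.

Fix $\epsilon,\beta>0$, $0\le\mu\le1$, $0<R<\delta<\infty$ and $p_0\in M$, and put $\theta=\epsilon\beta$. An \emph{instance} is a locally Lipschitz field $X$ with a singularity $p_*$ such that $d(p_0,p_*)\le R$, $\delta<r_{p_*}$, and the following holds.
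\begin{itemize}
\item[\bf A.] For every $p\in B_\delta(p_*)$, every $V\in\partial X(p)$ is non-singular, and
$$
\|V^{-1}\|\le\beta,\qquad \|X(p)+V\exp_p^{-1}p_*\|\le\epsilon\, d(p,p_*)^{1+\mu}.
$$
\end{itemize}

\begin{remark}\label{rem:A1}
These are the two inequalities of assumption {\bf A1} as used in \cite[Theorem~15]{OF}, with $\beta=\lambda/(1-\epsilon\lambda)$ and $\lambda=\lambda_{p_*}$. Hence $\lambda=\beta/(1+\theta)$, and $\theta<1$ means $\epsilon\lambda<1/2$. Assumption {\bf A1} also requires $\|V^{-1}\|\le\lambda$ for $V\in\partial X(p_*)$. The fields built in Theorem~\ref{th:main} and Examples~\ref{ex:cycle} and~\ref{ex:three} satisfy this as well. Replacing $X$ by $\beta X$, \emph{we assume $\beta=1$ and $\epsilon=\theta$ in all constructions.}
\end{remark}

A \emph{method with $k$ queries} knows $M$, $p_0$ and the constants above. It chooses points $q_1,\dots,q_k\in M$ adaptively, receives $X(q_i)$ and $\partial X(q_i)$, and outputs any point $\hat p$. We may suppose that the queries are distinct. Define
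$$
E_k:=\inf_{\text{deterministic methods}}\ \sup_{\text{instances}}\ d(\hat p,p_*).
$$
For $a>0$ let $\sn(t)=\sinh(at)/a$, and for $a=0$ let $\sn(t)=t$. Set
\begin{equation}\label{eq:rec}
R_0=R,\qquad \tau_j=\min\{1,\theta R_j^\mu\},\qquad \sn(R_{j+1})=\tau_j\sn(R_j).
\end{equation}

We write $x\cdot y$ and $|x|$ for the Euclidean product and norm. The model space $\M=\M^n_a$ of curvature $-a^2$ is $\R^n$ with the metric $|dx|^2-a^2(x\cdot dx)^2/(1+a^2|x|^2)$. For $a>0$ this is the hyperboloid, written as a graph. Its unit speed geodesics are $t\mapsto\cosh(at)q+\sn(t)\xi$, and orthogonal maps of $\R^n$ are isometries. Every linear subspace $A$ is totally geodesic, with tangent space $A$ and normal space $A^\perp$ at each of its points. Moreover, $\sn(d(x,A))$ is the Euclidean distance from $x$ to $A$. If $q\in A$, $z\ne q$, and $w=-\exp_q^{-1}z$ is split as $w_A+w_\perp\in A\oplus A^\perp$, then the formula for geodesics gives
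\begin{equation}\label{eq:sine}
\|w_\perp\|=\|w\|\,\frac{\sn(d(z,A))}{\sn(\|w\|)}.
\end{equation}

We use Toponogov's theorem in the following form; see \cite[Theorem~2.2]{CE}.

\begin{lemma}\label{le:top}
Let $M$ have sectional curvature at least $-a^2$. Let $u,v\in T_pM$ with $d(p,\exp_pv)=\|v\|$. Then $d(\exp_pu,\exp_pv)$ is at most the corresponding distance in $\M^2_a$ for two vectors with the same lengths and angle.
\end{lemma}

We also need the standard logarithmic cutoff.

\begin{lemma}\label{le:cut}
For each $\eta>0$ there are $\eta_1\in(0,\eta)$ and a smooth non-increasing $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,\eta_1]$, $\chi=0$ on $[\eta,\infty)$, and $|t\chi'(t)|+|t^2\chi''(t)|\le\eta$.
\end{lemma}
\begin{proof}
Take a smooth non-increasing $\chi_0$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put $\chi(t)=\chi_0(T^{-1}\log(t/\eta))$ with $T$ large.
\end{proof}

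\section{Vector Fields with Prescribed Values and Derivatives}\label{sec:int}

In this section, we construct regular vector fields on $\M$, $n\ge2$, whose linearization error vanishes. We then show how to change their values and derivatives at finitely many points.

\begin{definition}
Let $z\in\M$ and $m>0$. A map $h:T_z\M\to T_z\M$ is \emph{$m$-monotone} if it is positively homogeneous of degree one, smooth away from $0$, and $\langle h'(v)\xi,\xi\rangle>m\|\xi\|^2$ for all $v,\xi\neq0$. The associated vector field is $X_h(p):=P_{zp}\,h(\exp_z^{-1}p)$.
\end{definition}

For $a>0$ the field $X_h$ need not be monotone. Nevertheless, its inverse derivative has a bound that depends neither on $a$ nor on the size of $h$.

\begin{proposition}\label{pr:radial}
Let $h$ be $m$-monotone. Then $X_h$ is locally Lipschitz, smooth away from $z$, and vanishes only at $z$. For $p\ne z$ and $W=\nabla X_h(p)$,
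$$
X_h(p)+W\exp_p^{-1}z=0,\qquad \det W>0,\qquad \|W^{-1}\|\le\sqrt2/m .
$$
Moreover, every $V\in\partial X_h(z)$ is non-singular with $\|V^{-1}\|\le1/m$.
\end{proposition}
\begin{proof}
The first assertions hold because $p\mapsto P_{zp}$ is smooth, $h$ is Lipschitz, and $\langle h(v),v\rangle=\langle h'(v)v,v\rangle>0$ for $v\neq0$. Write $p=\exp_zv$ and
$$
r=\|v\|,\quad \omega=v/r,\quad Q=h'(v),\quad g=Q\omega=h(v)/r,\quad \alpha=\langle g,\omega\rangle>m,\quad c=\cosh(ar)-1.
$$
Let $P=P_{zp}$, and let $\xi^\perp$ be the component of $\xi\in T_z\M$ orthogonal to $\omega$. The differential of $\exp_z$ at $v$ is $J\xi=P\big(\langle\xi,\omega\rangle\omega+r^{-1}\sn(r)\xi^\perp\big)$. We claim that
\begin{equation}\label{eq:der}
WJ\xi=Py,\qquad y:=Q\xi+c\,(\alpha\xi-\langle g,\xi\rangle\omega).
\end{equation}
This is clear if $a=0$ or $\xi=\omega$. Otherwise, rescale to $a=1$, let $\xi\perp\omega$, and work on the hyperboloid in Minkowski space. There
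$$
X_h(p)=h(v)+\langle h(v),\omega\rangle(c\,\omega+z\sinh r).
$$
The derivative of this expression in the direction $\xi$ is $PQ\xi+c\alpha\xi+\langle g,\xi\rangle(c\,\omega+z\sinh r)$. Now $P\xi=\xi$, and the projection of $c\,\omega+z\sinh r$ onto $T_p\M$ is $-cP\omega$. This proves \eqref{eq:der}. Taking $\xi=v$ gives $-W\exp_p^{-1}z=X_h(p)$.

Since $\alpha>0$, any $\xi$ can be written as $t\omega+x$ with $x\perp g$. Then $y=Q\xi+c\alpha x=tg+Qx+c\alpha x$, so
$$
\langle y,x\rangle\ge(m+c\alpha)\|x\|^2 .
$$
It follows that $\|\xi^\perp\|\le\|x\|\le\|y\|/(m\cosh(ar))$. It also follows that
$$
m^2\|\xi\|^2\le\|Q\xi\|^2=\|y\|^2-2c\alpha\langle y,x\rangle+c^2\alpha^2\|x\|^2\le\|y\|^2 .
$$
As $\sn(r)/r\le\cosh(ar)$, we obtain $\|J\xi\|^2\le2\|y\|^2/m^2$, which is the bound on $W^{-1}$.

Finally, \eqref{eq:der} shows that $P^{-1}WP-h'(v)\to0$ as $v\to0$. Hence $\langle V\xi,\xi\rangle\ge m\|\xi\|^2$ for all $V\in\partial X_h(z)$. Along each ray from $z$, $\det W$ is continuous, never zero, and tends to $\det h'(\omega)>0$ at $z$. It is therefore positive.
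\end{proof}

The next result changes one value of $h$ and keeps finitely many others.

\begin{lemma}\label{le:value}
Let $h$ be $m$-monotone. Let $v_1,\dots,v_i$ be non-zero vectors on distinct rays of a subspace $F\subset T_z\M$, and let $b\in F^\perp$. There is an $m$-monotone $\tilde h$ with $\tilde h(v_j)=h(v_j)$ for $j<i$ and $\tilde h(v_i)=h(v_i)+b$.
\end{lemma}
\begin{proof}
Take a real function $\phi$, positively homogeneous of degree one and smooth away from $0$, with $\phi(v_i)=1$ and $\phi(v_j)=0$ for $j<i$. Let $\Pi$ be the orthogonal projection onto $F^\perp$, and put $\tilde h(v)=h(v)+\phi(v)b+L\Pi v$. This map has the required values. By compactness of the unit sphere, there are $m'>m$ and $C$, independent of $L$, such that
$$
\langle\tilde h'(v)\xi,\xi\rangle\ge m'\|\xi\|^2-C\|\xi\|\|\Pi\xi\|+L\|\Pi\xi\|^2 .
$$
It suffices to take $L>C^2/(4(m'-m))$.
\end{proof}

\begin{definition}
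Let $q\ne z$, $y\in T_q\M$, and let $V$ be a linear operator on $T_q\M$. The pair $(y,V)$ is \emph{admissible for $z$} if $\det V>0$, $\|V^{-1}\|<1$ and $\|y+V\exp_q^{-1}z\|<\theta\, d(q,z)^{1+\mu}$.
\end{definition}

\begin{lemma}\label{le:deriv}
Let $X$ be smooth near $q\neq z$, with $y=X(q)$ and $W=\nabla X(q)$. Suppose that $y+W\exp_q^{-1}z=0$ and that $(y,W)$ and $(y,V)$ are admissible for $z$. Then $X$ can be changed smoothly, inside an arbitrarily small ball about $q$, into a field $\tilde X$ with $\tilde X(q)=y$ and $\nabla\tilde X(q)=V$. At every point of this ball, $\tilde X\neq0$ and $(\tilde X,\nabla\tilde X)$ is admissible for $z$.
\end{lemma}
\begin{proof}
We first join $W$ to $V$ within the open set $\mathcal O=\{U:(y,U)\text{ is admissible for }z\}$. Put $w=-\exp_q^{-1}z$. Both $y=Ww$ and $Vw$ are longer than $w$. Move $Vw$ along a shortest arc of its sphere to the ray through $y$, and then along this ray to $y$. On this path the norm exceeds $\|w\|$ and the distance to $y$ does not increase. The map $U\mapsto Uw$, from operators with positive determinant to non-zero vectors, is a fibre bundle with connected fibres. So there is a path $U_t$ from $W$ to $V$ with
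$$
\det U_t>0,\qquad \|U_tw\|>\|w\|,\qquad \|y-U_tw\|\le\|y-Vw\|.
$$
For $\Lambda\ge1$ let $U^\Lambda=(\Pi+\Lambda(I-\Pi))U$, where $\Pi$ is the orthogonal projection onto $\R\, Uw$. Then $U^\Lambda w=Uw$ and $\|(U^\Lambda)^{-1}\|\le\|U^{-1}\|$. As $\Lambda\to\infty$, the norm $\|(U_t^\Lambda)^{-1}\|$ tends to $\|w\|/\|U_tw\|<1$, uniformly in $t$. For large $\Lambda$ we can therefore go from $W$ to $W^\Lambda$, along $U_t^\Lambda$ to $V^\Lambda$, and back to $V$, all within $\mathcal O$. As $\mathcal O$ is open, it contains a smooth path $V_t$ with $V_0=W$ and $V_1=V$.

With $\chi$ from Lemma~\ref{le:cut} and $x=\exp_q^{-1}p$, define
$$
\tilde X(p)=X(p)+P_{qp}\big(V_{\chi(\|x\|)}-W\big)x .
$$
This field equals $X$ outside $B_\eta(q)$ and has the required value and derivative at $q$. Since $|t\chi'(t)|\le\eta$, on $B_\eta(q)$ we have
$$
P_{pq}\tilde X(p)=y+O(\eta),\qquad P_{pq}\nabla\tilde X(p)P_{qp}=V_{\chi(\|x\|)}+O(\eta).
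$$
Admissibility is an open condition, the path is compact and $y\ne0$. The result follows for small $\eta$.
\end{proof}

\section{The Damped Newton Method}\label{sec:newton}

In this section, we state the method, bound its error, and prove that the bound is optimal on model spaces of large dimension. The method keeps the Newton direction and shortens the step according to a lower bound $-a^2$ on the curvature. It requires $\theta R^\mu<1$.

\begin{algorithm}\label{alg}
{\bf Damped Newton method}
\begin{description}
\item[Step 0.] Start from $p_0$ with $k=0$.
\item[Step 1.] Stop if $X(p_k)=0$. Otherwise take any $V_k\in\partial X(p_k)$ and let $s_k=-V_k^{-1}X(p_k)$.
\item[Step 2.] With $\tau_k$ from \eqref{eq:rec} and $\gamma_k=\sqrt{1-\tau_k^2}$, define $t_k$ by
\begin{equation}\label{eq:step}
\tanh(at_k)=\gamma_k\tanh\big(a\|s_k\|/\gamma_k\big)\ \text{ if }a>0,\qquad t_k=\|s_k\|\ \text{ if }a=0 .
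\end{equation}
\item[Step 3.] Put $p_{k+1}=\exp_{p_k}(t_ks_k/\|s_k\|)$, increase $k$ by one, and return to Step 1.
\end{description}
\end{algorithm}

For $a=0$ this is the Newton method of \cite{OF}.

\subsection{Convergence Analysis}

The analysis rests on the following inequality for one step.

\begin{lemma}\label{le:step}
Let $M$ have sectional curvature at least $-a^2$. Let $s,v\in T_pM$ and $0<\tau<1$ satisfy $r:=\|v\|=d(p,\exp_pv)>0$ and $\|s-v\|\le\tau r$. Define $t$ from $s$ and $\gamma=\sqrt{1-\tau^2}$ as in \eqref{eq:step}. Then
$$
\sn\big(d(\exp_p(ts/\|s\|),\exp_pv)\big)\le\tau\sn(r).
$$
\end{lemma}
\begin{proof}
Note that $s\ne0$. For $a=0$ the claim is immediate from Lemma~\ref{le:top}. Otherwise rescale to $a=1$. Let $\varrho=\|s\|/\gamma$, and let $\psi$ be the angle between $s$ and $v$. Squaring $\|s-v\|\le\tau r$ gives
$$
\cos\psi\ge\gamma\,\frac{r^2+\varrho^2}{2r\varrho}=\gamma\cosh(\log r-\log\varrho).
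$$
For $x>0$ define $u(x)>0$ by $\cosh u(x)=\gamma^{-1}\coth x$. Then
$$
\sinh u(x)=\frac{\sqrt{1+\tau^2\sinh^2x}}{\gamma\sinh x},\qquad
|u'(x)|=\frac1{\sinh x\,\sqrt{1+\tau^2\sinh^2x}}\le\frac1x .
$$
Hence $|u(r)-u(\varrho)|\le|\log r-\log\varrho|$. By \eqref{eq:step}, $\cosh u(\varrho)=\coth t$, and so $\sinh u(\varrho)=1/\sinh t$. Therefore
$$
\cos\psi\ge\gamma\cosh(u(r)-u(\varrho))=\coth r\coth t-\frac{\sqrt{1+\tau^2\sinh^2r}}{\sinh r\sinh t}.
$$
By Lemma~\ref{le:top} and the hyperbolic law of cosines, the distance $D$ in the statement satisfies
$$
\cosh D\le\cosh r\cosh t-\sinh r\sinh t\cos\psi\le\sqrt{1+\tau^2\sinh^2r}.
$$
Thus $\sinh D\le\tau\sinh r$.
\end{proof}

\begin{theorem}\label{th:upper}
Let $M$ be complete with sectional curvature at least $-a^2$, and let $\theta R^\mu<1$. For every instance, Algorithm~\ref{alg} is well-defined and
$$
\sn(d(p_{k+1},p_*))\le\tau_k\sn(d(p_k,p_*)),\qquad d(p_k,p_*)\le R_k .
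$$
It either stops at $p_*$ or converges to $p_*$. Moreover, $R_k\to0$ and $R_{k+1}/R_k^{1+\mu}\to\theta$.
\end{theorem}
\begin{proof}
By \eqref{eq:rec}, $R_k$ decreases, $\tau_k=\theta R_k^\mu\le\tau_0<1$, and $\sn(R_k)\le\tau_0^k\sn(R)$. This gives the last assertion. Suppose that $d(p_k,p_*)\le R_k<\delta$, and let $v=\exp_{p_k}^{-1}p_*$. By {\bf A}, every $V_k\in\partial X(p_k)$ is non-singular and
$$
\|-V_k^{-1}X(p_k)-v\|\le\beta\|X(p_k)+V_kv\|\le\theta\|v\|^{1+\mu}\le\tau_k\|v\| .
$$
In particular, $X(p_k)=0$ only if $p_k=p_*$. Otherwise Lemma~\ref{le:step} gives the first inequality, and hence $d(p_{k+1},p_*)\le R_{k+1}$.
\end{proof}

\subsection{Lower Bound for Deterministic Methods}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $M=\M^n_a$ with $a\ge0$, $k\ge1$ and $n\ge2k+1$. Then
$$E_k=R_k.$$
If $\theta R^\mu<1$, this value is attained by Algorithm~\ref{alg}. If $\theta R^\mu\ge1$, it equals $R$.
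\end{theorem}
\begin{proof}
The bound $E_k\le R_k$ follows from Theorem~\ref{th:upper} if $\theta R^\mu<1$, and from the output $p_0$ otherwise. For the converse, take $p_0=0$ and fix a deterministic method. Let $m=2+\theta$, $0<\kappa<1$ and $1<\nu<\min\{2,1/\kappa\}$. Define
\begin{equation}\label{eq:rho}
\rho_0=R,\qquad \sn(\rho_{j})=\kappa\min\{1,\theta\rho_{j-1}^\mu\}\sn(\rho_{j-1}),\qquad z_j=\sqrt{\sn(\rho_{j-1})^2-\sn(\rho_j)^2}>0 .
\end{equation}
Since $\rho_k\to R_k$ as $\kappa\to1$, it suffices to force an error of at least $\rho_k$.

\emph{The candidate singularities.} Let $A_0=\{0\}$. When the method queries $q_i$, put $A_i'=A_{i-1}+\R q_i$, choose a Euclidean unit vector $e_i\perp A_i'$, and put $A_i=A_i'+\R e_i$. Then $\dim A_i\le2i<n$. For $0\le i\le k$ let
$$
Z_i=\{z_1e_1+\dots+z_ie_i+u:\ u\in A_i^\perp,\ |u|=\sn(\rho_i)\}.
$$
The set $Z_0$ is the sphere of radius $R$ about $p_0$. For $i\ge1$ we have $Z_i\subset Z_{i-1}$, and every $z\in Z_i$ satisfies
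\begin{equation}\label{eq:dist}
d(z,A_i')=\rho_{i-1},\qquad d(z,A_i)=\rho_i .
\end{equation}
We shall answer the query $q_i$ by $(y_i,\{V_i\})$, with $y_i\in A_i$, so that the following holds.
\begin{itemize}
\item[$(\mathrm I_i)$] For every $z\in Z_i$, the pairs $(y_j,V_j)$, $j\le i$, are admissible for $z$, and some $m$-monotone $h$ on $T_z\M$ satisfies $X_h(q_j)=y_j$ for all $j\le i$.
\end{itemize}
Property $(\mathrm I_0)$ holds with $h=2mI$. Assume $(\mathrm I_{i-1})$, fix one $z\in Z_i$, and take the corresponding $h$.

\emph{The value.} The subspace $N=A_i'+\R z$ is totally geodesic and contains $z,q_1,\dots,q_i$. Hence the vectors $v_j=\exp_z^{-1}q_j$, $j\le i$, belong to $F=T_zN$. They lie on distinct rays, since a geodesic through two queries stays in $A_i'$, whereas $z\notin A_i'$. Because $z_i>0$, we have $N\cap A_i^\perp=\{0\}$. Taking orthogonal complements at $q_i$ gives $N^\perp+A_i=T_{q_i}\M$. As $P_{zq_i}$ maps $F^\perp$ onto $N^\perp$, there is $b\in F^\perp$ with $P_{zq_i}(h(v_i)+b)\in A_i$. By Lemma~\ref{le:value}, we may change $h$, keeping the values $y_1,\dots,y_{i-1}$, so that
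$$
y_i:=X_h(q_i)\in A_i .
$$

\emph{The derivative.} Split $w=-\exp_{q_i}^{-1}z=P_{zq_i}v_i$ as $w_A+w_\perp\in A_i\oplus A_i^\perp$, and let $r=\|w\|$. By \eqref{eq:dist}, $r\ge\rho_{i-1}$. Thus \eqref{eq:sine} and \eqref{eq:rho} give
$$
\|w_\perp\|=r\,\frac{\sn(\rho_i)}{\sn(r)}\le\kappa\theta\rho_{i-1}^\mu\, r\le\kappa\theta r^{1+\mu}.
$$
Let $g=y_i-\nu w_A\in A_i$. Since $\langle y_i,w_A\rangle=\langle y_i,w\rangle=\langle h(v_i),v_i\rangle>mr^2$, we have $\langle g,w_A\rangle>0$. Define
$$
V_i\xi=\nu\xi+\frac{\langle g,\xi\rangle}{\langle g,w_A\rangle}\,g .
$$
This operator is self-adjoint with eigenvalues at least $\nu>1$, and $y_i-V_iw=-\nu w_\perp$. As $\nu\kappa<1$, the pair $(y_i,V_i)$ is admissible for $z$.

Any other point of $Z_i$ has the form $Oz$, where $O$ is orthogonal and fixes $A_i$ pointwise. The isometry $O$ fixes $q_j$ and $y_j$ for $j\le i$ and commutes with $V_i$. It carries $X_h$ to the field of an $m$-monotone map on $T_{Oz}\M$. The earlier pairs are admissible for $Oz$ by $(\mathrm I_{i-1})$. This proves $(\mathrm I_i)$.

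\emph{Conclusion.} Let $z\in Z_k$, and take $h$ from $(\mathrm I_k)$. By Proposition~\ref{pr:radial}, Lemma~\ref{le:deriv} applies to $X_h$ at each $q_i$. Apply it in disjoint closed balls that avoid $z$. The resulting field has $z$ as its only singularity, satisfies the inequalities in {\bf A} on all of $\M$, and produces exactly the answers given. Its generalized derivatives at $z$ have inverses of norm at most $1/m<1/(1+\theta)$, as claimed in Remark~\ref{rem:A1}.

The output of the method is thus the same for all these instances. The two points of $Z_k$ given by $u$ and $-u$ lie on opposite sides of the hyperplane $u^\perp$, each at distance $\rho_k$ from it. They are at least $2\rho_k$ apart, so the error is at least $\rho_k$ for one of them.
\end{proof}

\begin{remark}
For $\mu=0$ and $\theta<1$, the theorem reads $\sn(E_k)=\theta^k\sn(R)$. For any $\mu$ and $a>0$, the monotonicity of $e^{-x}\sinh x$ gives $R_{j+1}\ge R_j-a^{-1}\log(1/\tau_j)$. Hence, if $\theta R^\mu<1$ and $n\ge2k+1$, the inequality $E_k\le R/2$ requires
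$$
k\ge\frac{aR}{2\log\big(1/(\theta(R/2)^\mu)\big)} .
$$
So no deterministic method has a convergence rate under {\bf A} that is independent of the manifold. The hard fields have zero linearization error near $p_*$ and are semismooth in the sense of \cite{OF}. They depend on the method and on $k$: the theorem concerns the worst case for each $k$, not the asymptotic rate on a single field.
\end{remark}

\subsection{Lower Bound for Randomized Methods}

The preceding proof changes derivatives in tiny balls, which random queries could avoid. In Euclidean space a different construction shows that this is no real advantage when the dimension is large.

\begin{theorem}\label{th:rand}
For every $k\ge1$ and $\alpha>0$ there is $n_0$, depending also on $\theta,\mu,R,\delta$, with the following property. For $n\ge n_0$, every randomized method with $k$ queries on $\R^n$ has error at least $R_k-\alpha$, with probability at least $1-\alpha$, on some instance. This instance is smooth, has a unique singularity, and coincides on $B_\delta(p_*)$ with the gradient of a strongly convex function.
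\end{theorem}
\begin{proof}
Take $p_0=0$, and take $\kappa,\nu,\rho_j,z_j$ $(j\le k)$ as in the previous proof, with $a=0$ and $\rho_k\ge R_k-\alpha/2$. Put $z_{k+1}=\rho_k$ and $z=(z_1,\dots,z_{k+1},0,\dots,0)$, so that $\sum_{j>i}z_j^2=\rho_i^2$ for $0\le i\le k$. Let
$$
\ell_1(x)=\frac{x_1}{z_1}-1,\qquad \ell_j(x)=\frac{x_j}{z_j}-\frac{x_{j-1}}{z_{j-1}}\quad(2\le j\le k+1).
$$
For small $\eta>0$ take $\chi$ and $\eta_1$ from Lemma~\ref{le:cut}, and let $\eta_0=\eta_1/(2\sqrt{k+1})$. Fix a smooth $\sigma_0:\R\to[0,1]$ equal to $0$ on $[-1,1]$ and to $1$ outside $(-2,2)$, and let $\sigma(t)=t^2\sigma_0(t/\eta_0)$. Put $\chi_1=0$ and, for $2\le j\le k+1$,
$$
N_j(x)=\Big(\sum_{l=j-1}^{k+1}\sigma(x_l)\Big)^{1/2},\qquad \chi_j=\chi(N_j).
$$
Then $\chi_1\le\dots\le\chi_{k+1}$, and
\begin{equation}\label{eq:tail}
\sum_{l=j-1}^{k+1}x_l^2\le N_j(x)^2+\eta_1^2 .
\end{equation}
With $L=\nu(k+1)R^2$, define the smooth function
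$$
f(x)=\frac\nu2|x|^2+\frac12\sum_{j=1}^{k+1}(1-\chi_j(x))\big(L\ell_j(x)^2-\nu x_j^2\big).
$$

\emph{The field $\nabla f$ satisfies {\bf A}.} Below, $C$ denotes constants independent of $\eta$, $x$ and $n$. Let $f_x$ be the quadratic obtained by freezing each $\chi_j$ at $\chi_j(x)$. The derivatives of $\chi_j$ vanish unless $j\ge2$ and $\eta_1\le N_j\le\eta$. In that region, \eqref{eq:tail} and the bounds $|\sigma'(t)|\le C|t|$, $|\sigma''|\le C$ give $|\nabla\chi_j|\le C\eta/N_j$ and $\|\nabla^2\chi_j\|\le C\eta/N_j^2$. There the quadratic form $L\ell_j^2-\nu x_j^2$ is bounded in absolute value by $CN_j^2$, and its gradient by $CN_j$. Hence
\begin{equation}\label{eq:freeze}
|\nabla f(x)-\nabla f_x(x)|+\|\nabla^2f(x)-\nabla^2f_x\|\le C\eta .
\end{equation}
For $\xi\in\R^n$ and $j\le k+1$ we have $\xi_j=z_j\sum_{l\le j}\nabla\ell_l\cdot\xi$. Since the $\chi_j$ are ordered,
$$
(1-\chi_j)\xi_j^2\le(k+1)z_j^2\sum_{l=1}^{k+1}(1-\chi_l)(\nabla\ell_l\cdot\xi)^2 .
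$$
Summing over $j$ gives $\nabla^2f_x\succeq\nu I$. So $\nabla^2f\succeq I$ for small $\eta$.

As every $\ell_j$ vanishes at $z$, the linearization error of $\nabla f_x$ is
$$
\nabla f_x(x)+\nabla^2f_x\,(z-x)=\nabla f_x(z)=\nu\,(\chi_1(x)z_1,\dots,\chi_{k+1}(x)z_{k+1},0,\dots,0).
$$
If $N_{k+1}(x)>\eta$, all $\chi_j$ vanish near $x$, and the linearization error of $\nabla f$ is zero. For small $\eta$ this covers $x=z$, so $\nabla f(z)=0$. Otherwise let $i\ge1$ be least with $N_{i+1}(x)\le\eta$. Then $\chi_j(x)=0$ for $j\le i$, and \eqref{eq:tail} gives $r:=|x-z|\ge\rho_{i-1}-2\eta$. By \eqref{eq:freeze}, the linearization error of $\nabla f$ is at most
$$
\nu\rho_i+C\eta(1+r)\le\nu\kappa\theta\rho_{i-1}^{1+\mu}+C\eta(1+r).
$$
Since $\nu\kappa<1$, this is at most $\theta r^{1+\mu}$ for all such $r$ when $\eta$ is small. Fix such an $\eta\le\alpha/2$.

\emph{Each query reveals one direction.} On the open set $\Omega_i=\{x:|x_l|<\eta_0\text{ for }i\le l\le k+1\}$, we have $\chi_j=1$ for $j>i$, and the other $\chi_j$ depend only on $x_1,\dots,x_{i-1}$. So on $\Omega_i$ the function $f$ agrees with
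$$
f_i(x):=f(x_1,\dots,x_i,0,\dots,0)+\frac\nu2\sum_{l>i}x_l^2 .
$$
Let $U$ be a uniformly random orthogonal matrix with columns $u_1,\dots,u_n$. Let $D=R+\delta+1$, and let $\zeta:\R^n\to[0,1]$ be smooth, equal to $1$ on $B_{R+\delta}(0)$ and to $0$ outside $B_D(0)$. Then
$$
X_U(x)=\zeta(x)\,U\nabla f(U^Tx)+(1-\zeta(x))\,x
$$
is an instance with $p_*=Uz$. It has no other singularity, because $X_U(x)\cdot(x-p_*)>0$ for $x\ne p_*$. Queries of norm greater than $D$ give no information, and projecting the output onto the ball $|x|\le D$ does not increase the error. We may thus assume that all queries and the output have norm at most $D$.

Consider the auxiliary run in which the $i$-th query is answered with $f_i$ in place of $f$. Call its queries $\tilde q_1,\dots,\tilde q_k$ and its output $\tilde q_{k+1}$. The point $\tilde q_i$ depends only on $u_1,\dots,u_{i-1}$ and the random seed. Given these, each $u_l$ with $l\ge i$ is uniform on the unit sphere of a subspace of dimension at least $n-k$. Hence $\mathbb E(u_l\cdot\tilde q_i)^2\le D^2/(n-k)$. By Markov's inequality, $U^T\tilde q_i\in\Omega_i$ for all $i\le k+1$ with probability at least
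$$
1-\frac{(k+1)^2D^2}{(n-k)\eta_0^2},
$$
which exceeds $1-\alpha$ for large $n$. On this event the true and auxiliary runs coincide, by induction on $i$, and the error is at least $|u_{k+1}\cdot(Uz-\tilde q_{k+1})|\ge\rho_k-\eta_0\ge R_k-\alpha$. By Fubini's theorem, some fixed $U$ gives the required instance.
\end{proof}

\section{Some Examples}\label{sec:ex}

In this section, we examine the roles of damping, conditioning and dimension. The first example shows that damping cannot be omitted.

\begin{example}\label{ex:cycle}
\emph{For any $\theta,\mu,R$ and $n\ge2$, there are $a>0$ and an instance on $\M^n_a$ for which the undamped Newton method cycles.}

Choose $\phi\in(0,\pi/2)$ and $\nu>1$ with $\nu\sin\phi<\theta R^\mu$. By the intermediate value theorem, some $a>0$ satisfies
$$
\tanh\big(\tfrac12aR\cos\phi\big)=\cos\phi\,\tanh(aR).
$$
Then an isosceles triangle with apex $z$, legs $R$ and base angles $\phi$ has base $R\cos\phi$. Let $p_0$ be a base vertex, and start from $X_h$ with $h=(3+\theta)I$. At either base vertex $q$, put $y=X_h(q)$ and $w=-\exp_q^{-1}z$, and let $w_A$ be the projection of $w$ onto the direction of the base. Then $\exp_q(-w_A)$ is the other base vertex.

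Let $V$ stretch $w_A$ by $\|y\|/\|w_A\|>1$, stretch its orthogonal complement by $\nu$, and then rotate so that $Vw_A=y$. We have $\|y-Vw\|=\nu R\sin\phi$, so $(y,V)$ is admissible. After Lemma~\ref{le:deriv} is applied at both vertices, the Newton step $-V^{-1}y=-w_A$ exchanges them.
\end{example}

The fields in Theorem~\ref{th:main} may be very ill-conditioned. In Euclidean space, most of the bound survives without this feature.

\begin{example}\label{ex:cond}
\emph{Let $M=\R^n$, $n\ge2k+1$, $\theta R^\mu\le1$ and $L>1/\beta$. On the instances with Lipschitz constant at most $L$, every deterministic method with $k$ queries has worst-case error at least $\tilde R_k$, where}
$$
\tilde R_0=R,\qquad \tilde R_{j+1}=\theta\tilde R_j^{1+\mu}\sqrt{1-\theta^2\tilde R_j^{2\mu}/4}.
$$

Repeat the proof of Theorem~\ref{th:main} with $\rho_{j+1}=\kappa\rho_j\sin\phi_j$, where $\phi_j=2\arcsin(\theta\rho_j^\mu/2)$. In place of $X_h$ use the fields $\nu Q(x-z)$, with $Q\in SO(n)$ and $1<\nu<L$. At step $i$, let $w=q_i-z$. Compose $Q$ with a rotation fixing $A_{i-1}$ pointwise, so that the component of $Qw$ in $A_{i-1}^\perp$ becomes a non-positive multiple of $e_i$. This keeps the earlier values and gives $y_i=\nu Qw\in A_i$.

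Let $V_i=\nu U$, where $U\in SO(n)$ fixes $A_i^\perp$ pointwise and takes the direction of $w_A$ to that of $y_i$. If $\dim A_i=1$, both directions are $-e_1$ and $U=I$. The angle $\psi$ between $w$ and $w_A$ satisfies $\sin\psi\le\kappa\sin\phi_{i-1}$. So if $\nu$ is fixed close enough to $1$ at the outset,
$$
|y_i-V_iw|=2\nu\sin(\psi/2)\,|w|<\theta\rho_{i-1}^\mu|w|\le\theta|w|^{1+\mu}.
$$
The symmetry argument is unchanged. Finally, since $SO(n-1)$ is connected, the path $V_t$ in Lemma~\ref{le:deriv} can be taken in $\nu\,SO(n)$, with $V_tw$ on the shortest arc from $y_i$ to $V_iw$. The resulting field has derivative of norm at most $\nu+O(\eta)<L$. Letting $\kappa\to1$ proves the claim.
\end{example}

For $\mu=0$ in Euclidean space, the condition of \cite[Theorem~15]{OF} is $\epsilon\lambda<1/2$. The last example shows that no deterministic method improves this constant, even in a fixed dimension.

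\begin{example}\label{ex:three}
\emph{Let $M=\R^n$, $n\ge3$, $\mu=0$ and $\theta>1$. Then $E_k=R$ for every $k$.}

Choose disjoint closed caps $C_1,\dots,C_k$ of the unit sphere, with centres $u_i$. Choose functions $\phi_i\ge0$, positively homogeneous of degree one and smooth away from $0$, that vanish outside the cone over $C_i$ and satisfy $\phi_i(u_i)=1$. Let $C\ge1$ bound all $\phi_i$ and $|\nabla\phi_i|$ on the sphere. Take $p_0=0$, $1<\nu<\min\{2,\theta\}$ and $I_0=(-\alpha,\alpha)$ with $0<\alpha<R$.

Let the query $q_i$ have first coordinate $t_i$. Pick $b_i\in I_{i-1}\setminus\{t_i\}$ and answer
$$
y_i=4C(|q_i|+R)\,u_i,\qquad V_i=O_i\operatorname{diag}(L_i,\nu,\dots,\nu),\qquad L_i=\frac{|y_i|}{|t_i-b_i|}\ge4,
$$
where $O_i\in SO(n)$ is chosen so that $V_i(t_i-b_i,0,\dots,0)=y_i$. Let $I_i\subset I_{i-1}$ be an open interval about $b_i$ on which $L_i|t-b_i|<|t-t_i|$. If the first coordinate of $z$ lies in $I_i$, then $|y_i+V_i(z-q_i)|\le\nu|z-q_i|$. So $(y_i,V_i)$ is admissible for $z$.

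Now let $z\in B_R(0)$ have first coordinate in $I_k$ and lie on no line through two queries. We build an instance with singularity $z$ and these answers. There is a diffeomorphism $\Psi$ of the sphere, smoothly isotopic to the identity, with
$$
\Psi(u_i)=\frac{q_i-z}{|q_i-z|},\qquad \|D\Psi\|\le1\ \text{ on each } C_i .
$$
Indeed, on a connected manifold of dimension at least two, an isotopy carries any $k$ distinct points to any other $k$ distinct points. Precede it by a flow that contracts each cap strongly enough towards its centre. Put $c_i=|q_i-z|/|y_i|\le1/(4C)$ and, for $0<\varsigma<\min_ic_i$,
$$
H(y)=\Big(\varsigma|y|+\sum_i(c_i-\varsigma)\phi_i(y)\Big)\Psi(y/|y|).
$$
This is a positively homogeneous, orientation preserving diffeomorphism of $\R^n\setminus\{0\}$ with $H(y_i)=q_i-z$. For small $\varsigma$,
$$
\|H'\|\le\tfrac12+\varsigma\,(1+\max\|D\Psi\|)<1 .
$$
There is a smooth path $H_t$ of homogeneous diffeomorphisms with $\|H_t'\|<1$, from $H_0=H$ to $H_1=cI$ with $0<c<1/(1+\theta)$. To obtain it, first multiply $H$ by a small constant, and then deform the scalar factor to a multiple of $|y|$ and $\Psi$ to the identity. With $\chi$ from Lemma~\ref{le:cut}, put
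$$
X(x)=H^{-1}_{\chi(|x-z|)}(x-z),\qquad X(z)=0 .
$$
Near $z$ this field is $(x-z)/c$. Its derivative differs by $O(\eta)$ from that of $H_t^{-1}$ at $t=\chi(|x-z|)$. By homogeneity, its linearization error is $O(\eta)|x-z|$ and vanishes outside $B_\eta(z)$. For small $\eta$, therefore, $X$ satisfies {\bf A} and $X(q_i)=y_i$. Lemma~\ref{le:deriv} now installs the derivatives $V_i$.

The points $z$ allowed above form a set of diameter at least $2\sqrt{R^2-\alpha^2}$, and the output is the same for all of them. Letting $\alpha\to0$ gives $E_k=R$.
\end{example}

\section{Conclusions}\label{sec:con}

Under the local hypotheses of \cite{OF}, the smallest deterministic worst-case error after $k$ queries is given by \eqref{eq:rec} on Euclidean and hyperbolic spaces of dimension at least $2k+1$. When $\theta R^\mu<1$, it is attained by a Newton step with explicit damping and no memory of earlier evaluations. We have not determined the exact error for randomized methods on hyperbolic space, on spheres, in a fixed dimension when $\theta R^\mu<1$, or under a bound on the Lipschitz constant. The same question remains for the two-point hypothesis of the Kantorovich-type theorem in \cite{OF}, to which our lower bounds do not apply.

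\end{document}
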